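# Minimal Dispersion Approximately Balancing Weights: The Sharp Condition for Semiparametric Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights adjust for covariates without using the outcomes. Wang and Zubizarreta (2020) established their semiparametric efficiency under conditions on four exponents: the rates $r_\pi,r_y$ at which a basis approximates the inverse propensity score and the outcome regression, and the entropy exponents $k_1,k_2$ of the classes containing these two functions. Their theorem requires a regular basis, $r_\pi>1$, and $r_y,k_1,k_2>1/2$. We find the exact requirement. One set of positive, bounded, approximately balancing weights is efficient whenever $r_\pi+r_y>1/2$, or $k_1/(2k_1+1)+r_y>1/2$, or $k_2>1/2$. The basis and the covariate distribution need no regularity, and the sample is not split. When all three inequalities are reversed, no outcome-free weights are uniformly root-$n$ consistent, and we give the best rate that bounded weights can attain. We also find the corresponding condition for arbitrary estimators, which shows exactly when using the outcomes helps.

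## 1 Introduction

### 1.1 Balancing weights and semiparametric efficiency

Many weighting methods for missing data and observational studies minimize the dispersion of the weights subject to covariate balance (Deville and Särndal, 1992; Hainmueller, 2012; Zubizarreta, 2015; Chan et al., 2016). Wang and Zubizarreta (2020) call the solutions *minimal weights*. Their Theorem 3 states that the weighting estimator of a mean is efficient if $r_\pi>1$ and $r_y,k_1,k_2>1/2$. It also places conditions on the envelope and second moments of the basis, the number of basis functions, and the dual parameter.

Other work has relaxed these requirements along two lines. The first uses linear approximation. The higher-order influence function estimator of Liu et al. (2017) is efficient when $r_\pi+r_y>1/2$, a threshold that cannot be lowered for Hölder classes (Robins et al., 2009). That estimator is a cross-fitted U-statistic of growing order. It needs a basis with envelope $O(K^{1/2})$ and Gram eigenvalues bounded above and below. Liu et al. (2026) remove the sample splitting for a class of bilinear forms. Han and Ding (2026) treat least squares weights under similar conditions on the basis, with $K^2\log K=o(n)$.

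The second line uses entropy. Hirshberg and Wager (2021) obtain efficiency from a Donsker condition on the outcome side alone, and Gu et al. (2026) extend this balancing principle to black-box learners. In the partially linear model, Bradic et al. (2019) show that the threshold concerns the sum of two exponents for ordered bases, and their maximum for unordered ones. These results do not say what is possible when both kinds of information are available, or what is lost by keeping the weights free of outcomes.

### 1.2 The sharp condition and its practical consequences

We show that the condition for outcome-free weights to be efficient is

$$
r_\pi+r_y>\frac12\qquad\text{or}\qquad \frac{k_1}{2k_1+1}+r_y>\frac12\qquad\text{or}\qquad k_2>\frac12. \tag{1}
$$

On the theoretical side, we prove sufficiency with a single construction, and necessity apart from the boundary. Each alternative in (1) has a precedent. Under their conditions on the basis, Liu et al. (2017) obtain the first, and their bias formula with a pilot estimator suggests the second. The third is the mechanism of Hirshberg and Wager (2021). To our knowledge, three things are new: the attainment of all three alternatives by the same positive weights, the absence of any regularity condition on the basis or the covariates, and the converse.

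On the practical side, the weights use none of the four exponents. We also show that allowing an estimator to use the outcomes adds exactly two alternatives to (1).

## 2 A sequential view of minimal weights

We observe $(X_i,Z_i,Z_iY_i)$ for $i=1,\dots,n$, where $n\ge3$. The covariate $X_i$ lies in an arbitrary measurable space, and the response indicator $Z_i$ is independent of $Y_i$ given $X_i$. Write

$$
\pi(x)=\mathrm{pr}(Z=1\mid X=x),\quad \alpha=1/\pi,\quad \mu(x)=E(Y\mid X=x),\quad \sigma^2(x)=\mathrm{var}(Y\mid X=x).
$$

We assume $\alpha\le A$ for a known constant $A$. The target is $\bar Y=E(Y)$, and the estimator is $\hat Y_w=n^{-1}\sum_iZ_iw_iY_i$. Weights are *outcome-free* if they depend only on $(X_i,Z_i)_{i\le n}$.

We identify a function with its vector of values on the sample, and multiply vectors entrywise. The Euclidean norm is $|u|$, and $\|u\|_n=n^{-1/2}|u|$. The imbalance of $u$ is

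$$
\Delta_w(u)=\frac1n\sum_{i=1}^n(Z_iw_i-1)u_i .
$$

For each $K\ge1$, let $B^K$ be any vector of at most $K$ basis functions. The weights are built in three steps.

**Step 1: a kernel.** Let $J=\lceil\log_2n\rceil$ and $\eta=(\log n)^{-2}$. For $0\le j\le J$, let $V_j\subset\mathbb R^n$ be spanned by the constant and the components of $B^1,B^2,B^4,\dots,B^{2^j}$. Its dimension $d_j$ is at most $2^{j+1}$.

By the theorem of Kiefer and Wolfowitz (1960), there are a probability vector $\nu_j$ and an $n\times d_j$ matrix $\Phi_j$ with column space $V_j$ such that $\Phi_j^\top\mathrm{diag}(\nu_j)\Phi_j=I$ and every row of $\Phi_j$ has squared norm at most $d_j$. Here $\nu_j$ is a D-optimal design on the sample. Set

$$
\Omega=\frac{\eta}{J+1}\sum_{j=0}^J\frac{\Phi_j\Phi_j^\top}{d_j},\qquad 
\|u\|_+^2=\frac{u^\top(I+\Omega)u}{n},\qquad \|u\|_-^2=\frac{u^\top(I+\Omega)^{-1}u}{n}.
$$

Then $\Omega_{ii}\le\eta$, $\|u\|_-\le\|u\|_n\le\|u\|_+$, and $|u^\top v|/n\le\|u\|_+\|v\|_-$.

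**Step 2: base weights.** Let $p$ be any outcome-free pilot estimate of $\alpha$. Define recursively

$$
q_i=p_i-\sum_{j<i}\Omega_{ij}(Z_jq_j-1),\qquad i=1,\dots,n. \tag{2}
$$

With the sum over all $j$, this would be the first-order condition for ridge-penalized balancing. Restricting it to $j<i$ removes the own-observation bias discussed by Newey and Robins (2018). The recursion is a version of the least mean squares algorithm (Widrow and Hoff, 1960). Related triangular constructions appear in Kong and Valiant (2018) and Deshpande et al. (2018).

**Step 3: approximate balance.** Let $\mathcal F_1,\dots,\mathcal F_J$ be finite sets of vectors that depend only on the covariates. With $\Gamma\sim N\{0,(I+\Omega)^{-1}\}$, define the tolerances

$$
\delta_l=\omega(\mathcal F_l)\log n,\qquad \omega(\mathcal F)=E_\Gamma\sup_{h\in\mathcal F}|\Gamma^\top h|/n .
$$

Let the dispersion $f$ have a continuous positive second derivative on $[1/2,2A]$, as $w^2$ and $w\log w$ do. Put $D_f(w,w')=f(w)-f(w')-f'(w')(w-w')$, and let $\bar q_i$ be $q_i$ clipped to $[1/2,2A]$. The weights $w^*$ solve the convex program

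$$
\begin{aligned}
\text{minimize}\quad&\sum_iZ_iD_f(w_i,\bar q_i)+\sum_{i,j}Z_iZ_j\Omega_{ij}(w_i-q_i)(w_j-q_j)\\
\text{subject to}\quad&|\Delta_w(h)|\le\delta_l\quad(h\in\mathcal F_l,\ l=1,\dots,J),\qquad 1/2\le w_i\le2A .
\end{aligned}\tag{3}
$$

If (3) is infeasible, set $w^*=1$. With $\Omega=0$ and a constant pilot, (3) has the form of the program of Wang and Zubizarreta (2020). Our results concern (3), and not their unmodified program.

The first theorem holds for every configuration of the covariates. Write $\mathcal F_0=\{0\}$ and $\delta_0=0$.

**Theorem 1.** *Fix $X_1,\dots,X_n$, let the $Z_i$ be independent Bernoulli variables with means $\pi(X_i)\ge1/A$, and put $\varepsilon=E\|p-\alpha\|_-$. The following hold with $C$ depending only on $A$ and $f$, and in part 3 on $C_0$ and $r$.*

1. *Program (3) is feasible with probability at least $1-C/n$, and $E\|Z(w^*-\alpha)\|_n\le C(\varepsilon+1/\log n)$.*
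2. *For every fixed $u\in\mathbb R^n$, every $0\le l\le J$ and every $h\in\mathcal F_l$,*
$$
E|\Delta_{w^*}(u)|\le\delta_l+C(\varepsilon+n^{-1/2})\|u-h\|_-+C\|u\|_n/n. \tag{4}
$$
3. *Let $r\ge0$. If $\|u\|_\infty\le C_0$ and $\inf_\lambda\|u-\lambda^\top B^K\|_\infty\le C_0K^{-r}$ for all $K$, then*
$$
\|u\|_-\le C(\log n)^{5/2}n^{-\min(r,1/2)}. \tag{5}
$$

Appendix A contains the proof. It compares $w^*$ with the output of (2) started at the true $\alpha$. The imbalance of these oracle weights is a fixed linear transform of a martingale difference sequence. Their distance to $w^*$ is bounded path by path, which is why the pilot may use the same sample.

## 3 Asymptotic properties

We now turn to random sampling. Let $P$ be the law of $X$, and let $N_{[\,]}$ denote the bracketing number in $L_2(P)$.

**Assumption 1.** *There are constants $C_0$, $r_\pi\ge0$ and $r_y,k_1,k_2>0$ such that:*

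1. *The units are independent and identically distributed, and $E(Y^2)<\infty$.*
2. *$\alpha\in\mathcal M$ and $\mu\in\mathcal H$, where $\mathcal M$ and $\mathcal H$ are known classes of functions with values in $[1,A]$ and $[-C_0,C_0]$.*
3. *For all $m\in\mathcal M$, $h\in\mathcal H$ and $K\ge1$,*
$$\inf_\lambda\|m-\lambda^\top B^K\|_\infty\le C_0K^{-r_\pi},\qquad \inf_\lambda\|h-\lambda^\top B^K\|_\infty\le C_0K^{-r_y}.$$
4. *For $0<t\le1$, $\log N_{[\,]}(t,\mathcal M)\le C_0t^{-1/k_1}$ and $\log N_{[\,]}(t,\mathcal H)\le C_0t^{-1/k_2}$.*

For measurability, we take each class to have a countable subset that is dense under pointwise convergence.

Assumptions 1.3 and 1.4 correspond to Assumptions 1.6, 2.3 and 2.4 of Wang and Zubizarreta (2020). They state these for a link transformation of $\alpha$, which is affine when the dispersion is the variance. For other Lipschitz links $k_1$ is unchanged, so their range of exponents is covered even by the vacuous choice $r_\pi=0$. We make no assumption about the envelope of the basis, its Gram matrix, or a density of $X$.

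The inputs of the procedure are chosen as follows.

- The set $\mathcal F_l$ is a smallest subset of $\mathcal H$ that is a $2^{-l}$-net of $\mathcal H$ in $\|\cdot\|_n$.
- The pilot $p$ minimizes $\|Z-1/m\|_n$ over $m$ in a finite set $\mathcal N\subset\mathcal M$. This set minimizes, to within $1/n$,
$$\sup_{m\in\mathcal M}\min_{m'\in\mathcal N}\|1/m-1/m'\|_n^2+n^{-1}\log|\mathcal N|.$$

Let $S_i=Z_i\alpha(X_i)\{Y_i-\mu(X_i)\}+\mu(X_i)-\bar Y$. Its variance $V_{opt}=\mathrm{var}\{\mu(X)\}+E\{\sigma^2(X)/\pi(X)\}$ is the semiparametric efficiency bound (Hahn, 1998).

**Theorem 2.** *Under Assumption 1 and condition (1),*

$$
n^{1/2}E\Big|\hat Y_{w^*}-\bar Y-\frac1n\sum_{i=1}^nS_i\Big|\to0, \tag{6}
$$

*so that $n^{1/2}(\hat Y_{w^*}-\bar Y)\to N(0,V_{opt})$ in distribution. The convergence in (6) is uniform over all laws that satisfy Assumption 1 with the same constants and have $\sigma^2\le C_0$. Moreover, let $\tilde\mu_i$ be the least squares fitted values of $Y$ on $B^K$ among the respondents, with $K=\lceil n^{1/2}\rceil$. Then*

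$$
\hat V=\frac1n\sum_{i:Z_i=1}\big\{w_i^*(\tilde\mu_i-\hat Y_{w^*})^2+w_i^{*2}(Y_i-\tilde\mu_i)^2\big\}
$$

*converges in probability to $V_{opt}$.*

The proof is given in Appendix B. The variance estimator needs only $r_y>0$, whereas that of Wang and Zubizarreta (2020) needs $r_y>1$.

To state the converse, define

$$
\beta=\min\Big[\frac12,\ \max\Big\{r_\pi,\frac{k_1}{2k_1+1}\Big\}\Big],\qquad \gamma=\beta+\max\{r_y,\ (1-2\beta)k_2\}.
$$

Condition (1) is equivalent to $\gamma>1/2$. Its three inequalities are all strictly reversed exactly when $\gamma<1/2$.

**Theorem 3.** *Suppose $\gamma<1/2$.*

1. *There are classes $\mathcal M,\mathcal H$ on $[0,1)$ that satisfy Assumptions 1.2–1.4 with the Haar basis, even with sup-norm covering numbers in Assumption 1.4, and have the following property. Let $R_n(w)$ be the supremum of $E|\hat Y_w-\bar Y|$ over the laws with $X$ uniform, $\alpha\in\mathcal M$, $\mu\in\mathcal H$ and $Y\mid X\sim N\{\mu(X),1\}$. For some $c>0$ and all large $n$, all outcome-free weights satisfy*
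$$R_n(w)\ge c\,n^{-2\gamma/(2\gamma+1)},$$
*which is of larger order than $n^{-1/2}$. If $n^{-1}\sum_iZ_iw_i^2\le W_0^2$ for a constant $W_0$, then $R_n(w)\ge c(W_0)\,n^{-\gamma}$ for all large $n$.*
2. *Suppose that Assumption 1 holds, $\sigma^2\le C_0$, and $\log|\mathcal F_l|\le C2^{l/k_2}$ for all $l$ and all covariate values. The last condition holds when Assumption 1.4 holds in the sup-norm. Then*
$$E|\hat Y_{w^*}-\bar Y|\le C'(\log n)^5n^{-\gamma}.$$

Parts 1 and 2 are proved in Appendices C and B. The lower bound applies to signed weights and to weights tailored to the classes. It holds with uniform covariates and a regular basis, so additional regularity of that kind would not enlarge (1).

For example, take $(r_\pi,r_y,k_1,k_2)=(0.1,0.3,0.4,0.3)$. The approximation rates sum to less than $1/2$, neither entropy exponent reaches the Donsker threshold, and the product of the two regression rates is larger than $n^{-1/2}$. The weights are nevertheless efficient, by the second alternative in (1).

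## 4 Practical considerations

### 4.1 The function classes are not always needed

Computing nets of a large class can be expensive. Under the first alternative in (1) they can be dispensed with. The weights also handle outcomes that combine different kinds of structure.

**Corollary 1.** *The conclusions of Theorem 2 hold in each of the following cases.*

1. *Assumption 1.1 holds, $\mu$ is bounded, and the two functions $\alpha,\mu$ satisfy the bounds in Assumption 1.3 with $r_\pi,r_y>0$ and $r_\pi+r_y>1/2$. The weights use $p=0$ and $\mathcal F_l=\{0\}$.*
2. *Assumption 1 holds with $k_2>1/2$, except that $\mu=\mu_1+\mu_2$. Here $\mu_2\in\mathcal H$, and $\mu_1$ is bounded and approximable by the basis at a rate $r>1/2-\beta$.*

In the first case the procedure requires only D-optimal designs, one pass through the data, and a convex program with bound constraints. In the second case $\mu$ need not satisfy either the linear approximation condition or the Donsker condition on its own.

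### 4.2 The cost of not using the outcomes

Condition (1) is not symmetric in the two nuisance functions. Its mirror image contributes two further alternatives:

$$
r_\pi+\frac{k_2}{2k_2+1}>\frac12\qquad\text{or}\qquad k_1>\frac12. \tag{7}
$$

**Theorem 4.** *Let $|Y|\le C_0$.*

1. *Under Assumption 1 and condition (7), some estimator that uses the outcomes equals $\bar Y+n^{-1}\sum_iS_i+o_p(n^{-1/2})$.*
2. *Suppose the five inequalities in (1) and (7) are all strictly reversed. Then there are classes satisfying Assumptions 1.2–1.4 with the Haar basis, and $c>0$, such that for all large $n$ every estimator $\hat Y$ has*
$$\sup\mathrm{pr}\big(|\hat Y-\bar Y|\ge n^{-1/2+c}\big)\ge1/4.$$
*The supremum is over laws with $\alpha\in\mathcal M$, $\mu\in\mathcal H$, $Y=\pm1$, and a covariate density between $3/4$ and $5/4$.*

Parts 1 and 2 are proved in Appendices D and C. Apart from boundary cases, using the outcomes therefore restores efficiency exactly when (7) holds and (1) fails. An example is $(r_\pi,r_y,k_1,k_2)=(0.1,0.1,1,0.1)$.

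## 5 Summary and remarks

Condition (1) determines when approximately balancing weights, or any outcome-free weights, can be efficient. Conditions (1) and (7) together answer the same question for all estimators.

The results have some limits. We do not treat equality in these conditions. The lower bounds concern the hardest classes with given exponents, and particular classes may be easier. The procedure uses a known overlap bound, and we have not studied its numerical performance. Average treatment effects can be handled by applying the method to each treatment arm.

## References

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *J. R. Statist. Soc. B* 78.

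Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Am. Statist. Assoc.* 87.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.

Han, F. and Ding, P. (2026). Imputation is all you need. arXiv:2609.38692.

Hassibi, B., Sayed, A. H. and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.* 44.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

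Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, N., Li, C., Gu, Y. and Liu, L. (2026). Stabilized higher-order influence functions. arXiv:2607.04743.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* 52.

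Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. *Biometrika* 107. arXiv:1705.00998.

Widrow, B. and Hoff, M. E. (1960). Adaptive switching circuits. *IRE WESCON Convention Record*.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Am. Statist. Assoc.* 110.

# Supplementary materials

Constants $c,C$ may change from line to line. The notation $\tilde O$ hides powers of $\log n$, and $P_n$ denotes a sample average.

## A Proof of the finite-sample bounds

The first lemma is an energy inequality of the type known for the least mean squares algorithm (Hassibi et al., 1996).

**Lemma 1.** *Let $\Omega$ be any positive semidefinite matrix with $\Omega_{ii}\le1$, and let $L$ be its strictly lower triangular part. Let $T=D+L$, where $D$ is diagonal with entries at least one. Then:*

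- *(a) $v^\top Tv\ge v^\top(I+\Omega)v/2$ for all $v$.*
- *(b) $|T^{-\top}u|^2\le4u^\top(I+\Omega)^{-1}u$ for all $u$.*
- *(c) If $uu^\top\preceq c\,\Omega$, then $u^\top(I+\Omega)^{-1}u\le c$.*

*Proof.* Part (a) follows from $2v^\top Lv=v^\top\Omega v-\sum_i\Omega_{ii}v_i^2$.

For (b), take $v=T^{-\top}u$. By (a) and the Cauchy–Schwarz inequality,

$$v^\top(I+\Omega)v\le2v^\top u\le2\{v^\top(I+\Omega)v\}^{1/2}\{u^\top(I+\Omega)^{-1}u\}^{1/2}.$$

Combine this with $|v|^2\le v^\top(I+\Omega)v$.

For (c), take $v=(I+\Omega)^{-1}u$. Then $(u^\top v)^2\le c\,v^\top\Omega v\le c\,u^\top v$. ∎

### Proof of Theorem 1

*The oracle weights.* Let $L$ be the strictly lower triangular part of $\Omega$, and let $T=\mathrm{diag}(\alpha)+L$. The matrix $T$ is not random. Define $q^\circ$ by (2) with $p=\alpha$, and put

$$e_i=Z_iq_i^\circ-1,\qquad \xi_i=(Z_i\alpha_i-1)q_i^\circ .$$

Then $q^\circ=\alpha-Le$, and $\alpha_ie_i=\xi_i+q^\circ_i-\alpha_i$. Hence $Te=\xi$.

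Since $q_i^\circ$ depends only on $Z_1,\dots,Z_{i-1}$, the variables $\tilde\xi_i=\xi_i1\{|q_i^\circ-\alpha_i|\le1/2\}$ are martingale differences. They are bounded by $2A^2$. Set $\tilde e=T^{-1}\tilde\xi$.

Fix $i$. Let $T'$ and $\Omega'$ be the leading blocks of $T$ and $\Omega$ of order $i-1$, and let $b=(\Omega_{ij})_{j<i}$. By triangularity,

$$(L\tilde e)_i=(T'^{-\top}b)^\top(\tilde\xi_j)_{j<i}.$$

Positive semidefiniteness gives $bb^\top\preceq\Omega_{ii}\Omega'$, so Lemma 1(b,c) yields $|T'^{-\top}b|^2\le4\eta$. Orthogonality of martingale differences and Azuma's inequality now give

$$
E(L\tilde e)_i^2\le16A^4\eta,\qquad \mathrm{pr}\{|(L\tilde e)_i|>1/2\}\le2\exp\{-1/(128A^4\eta)\}. \tag{8}
$$

Thus the event $\mathcal E_1=\{\max_i|(L\tilde e)_i|\le1/2\}$ has probability at least $1-C/n$.

On $\mathcal E_1$ we have $\tilde\xi=\xi$, by induction. Indeed, if the two agree before index $i$, then so do $\tilde e$ and $e$. Hence $|q_i^\circ-\alpha_i|=|(L\tilde e)_i|\le1/2$, and $\tilde\xi_i=\xi_i$. On $\mathcal E_1$, therefore, $e=\tilde e$ and $1/2\le q_i^\circ\le2A$ for all $i$.

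*Feasibility.* We claim that every convex $\Psi:\mathbb R^n\to[0,\infty)$ satisfies

$$
E\Psi(\tilde e)\le E\Psi(6A^2\Gamma). \tag{9}
$$

A convex function lies below its chords. We may therefore replace $\tilde\xi_n,\dots,\tilde\xi_1$ in turn by $2A^2$ times independent random signs without decreasing $E\Psi(T^{-1}\tilde\xi)$.

Let $G$ be a standard normal vector. Since $E|G_i|\ge2/3$, Jensen's inequality bounds the result by $E\Psi(3A^2T^{-1}G)$. By Lemma 1(b), $\mathrm{cov}(T^{-1}G)\preceq4(I+\Omega)^{-1}$. Adding an independent centered Gaussian vector and applying Jensen's inequality again proves (9).

For any seminorm of a Gaussian vector and any $k\ge1$, we have $(E\|\Gamma\|^k)^{1/k}\le Ck^{1/2}E\|\Gamma\|$ (Ledoux and Talagrand, 1991, Corollary 3.2). Apply (9) and Markov's inequality with $k=c(\log n)^2$. For large $n$ this gives

$$\mathrm{pr}\Big\{\max_{h\in\mathcal F_l}|\tilde e^\top h|/n>\delta_l\Big\}\le\exp\{-c(\log n)^2\}.$$

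Hence there is an event $\mathcal E\subset\mathcal E_1$, of probability at least $1-C/n$, on which $q^\circ$ is feasible for (3).

*Distance to the oracle.* Put $v=Z(q-q^\circ)$. Subtracting the two recursions gives $q-q^\circ=p-\alpha-Lv$. Taking the inner product with $v=Zv$ yields

$$v^\top(I+L)v=v^\top(p-\alpha).$$

By Lemma 1(a), $\|v\|_+\le2\|p-\alpha\|_-$ for every realization of $Z$.

On $[1/2,2A]^2$, the function $D_f(w,w')$ is bounded above and below by positive multiples of $(w-w')^2$. On $\mathcal E$ we also have $|\bar q_i-q_i^\circ|\le|q_i-q_i^\circ|$. Write $|x|_\Omega^2=x^\top\Omega x$. Comparing the objective of (3) at $w^*$ and at $q^\circ$ gives, on $\mathcal E$,

$$|Z(w^*-\bar q)|^2+|Z(w^*-q)|_\Omega^2\le Cn\|v\|_+^2 .$$

Apply the triangle inequality through $\bar q$ for $|\cdot|$, and through $q$ for $|\cdot|_\Omega$. We obtain

$$
\|Z(w^*-q^\circ)\|_+\le C\|p-\alpha\|_-\quad\text{on }\mathcal E. \tag{10}
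$$

*Parts 1 and 2.* Part 1 follows from (8), (10) and the boundedness of $w^*$. On $\mathcal E$,

$$\Delta_{w^*}(u)=\Delta_{w^*}(h)+\frac{\tilde e^\top(u-h)}n+\frac{\{Z(w^*-q^\circ)\}^\top(u-h)}n .$$

The first term is at most $\delta_l$ in absolute value. By (9), the second has mean absolute value at most $6A^2n^{-1/2}\|u-h\|_-$. By (10), the third is at most $C\|p-\alpha\|_-\|u-h\|_-$ in absolute value. Off $\mathcal E$, we have $|\Delta_{w^*}(u)|\le2A\|u\|_n$. This proves (4).

*Part 3.* If $v=\Phi_j\lambda\in V_j$, then $|\lambda|^2=\sum_i\nu_{j,i}v_i^2\le\|v\|_\infty^2$. Hence $vv^\top\preceq\|v\|_\infty^2\Phi_j\Phi_j^\top$, and Lemma 1(c) gives

$$\|v\|_-^2\le\frac{2^{j+1}(J+1)}{n\eta}\|v\|_\infty^2 .$$

Choose $u_j\in V_j$ with $\|u-u_j\|_\infty\le2C_02^{-jr}$, and set $u_{-1}=0$. The increment $u_j-u_{j-1}$ lies in $V_j$ and has sup-norm at most $C2^{-jr}$. Therefore

$$\|u\|_-\le\|u-u_J\|_n+\sum_{j=0}^J\|u_j-u_{j-1}\|_-\le Cn^{-r}+C\Big(\frac{J+1}{n\eta}\Big)^{1/2}\sum_{j=0}^J2^{j(1/2-r)},$$

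which implies (5). ∎

## B Proofs of the asymptotic properties

We use the following case of Lemma 19.36 in van der Vaart (1998). Suppose a uniformly bounded class satisfies $\log N_{[\,]}(t)\le Ct^{-1/k}$ with $k>1/2$, and its members have $L_2$ norm at most $\epsilon$. Then

$$
E\sup_\varphi n^{1/2}|(P_n-P)\varphi|\le C\{\epsilon^{1-1/(2k)}+\epsilon^{-1/k}n^{-1/2}\}. \tag{11}
$$

The next lemma is the standard rate for least squares over a net. We include its proof because our net does not depend on $P$.

**Lemma 2.** *Let $U$ be bounded. Suppose $\phi=E(U\mid X)$ belongs to a uniformly bounded class $\mathcal G$ with $\log N_{[\,]}(t,\mathcal G)\le Ct^{-1/k}$. Let $\mathcal N\subset\mathcal G$ minimize $\mathrm{rad}(\mathcal N)^2+n^{-1}\log|\mathcal N|$ to within $1/n$, where $\mathrm{rad}$ is the covering radius in $\|\cdot\|_n$. The least squares estimator $\hat\phi$ over $\mathcal N$ satisfies*

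$$E\|\hat\phi-\phi\|_n^2+E\|\hat\phi-\phi\|_{L_2(P)}^2\le Cn^{-2k/(2k+1)}.$$

*Proof.* Let $\epsilon=n^{-k/(2k+1)}$. Cover $\mathcal G$ by at most $\exp(Cn\epsilon^2)$ uniformly bounded $\epsilon$-brackets $[g_-,g_+]$.

For bounded $\varphi\ge0$, Bernstein's inequality shows that $P_n\varphi-2P\varphi$ and $P\varphi-2P_n\varphi$ each exceed $t$ with probability at most $e^{-cnt}$. Apply a union bound to the functions $(g_+-g_-)^2$ and $(g_--\phi)^2$. This gives a random variable $\Xi\ge0$ with $E\Xi\le C\epsilon^2$ such that, for all brackets,

$$\|g_+-g_-\|_n^2\le2\epsilon^2+\Xi,\qquad \|g_--\phi\|_{L_2(P)}^2\le2\|g_--\phi\|_n^2+\Xi. \tag{12}$$

Choosing one member of $\mathcal G$ from each bracket shows that $E\{\mathrm{rad}(\mathcal N)^2+n^{-1}\log|\mathcal N|\}\le C\epsilon^2$.

Let $\phi_0$ be the point of $\mathcal N$ nearest to $\phi$, and put

$$\Xi'=\max_{g\in\mathcal N}\frac{|P_n(U-\phi)(g-\phi_0)|}{\|g-\phi_0\|_n},$$

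with $0/0=0$. Hoeffding's inequality gives $E(\Xi'^2\mid X)\le C(1+\log|\mathcal N|)/n$. By the definition of least squares,

$$\|\hat\phi-\phi\|_n^2\le\|\phi_0-\phi\|_n^2+2\Xi'\|\hat\phi-\phi_0\|_n .$$

Hence $\|\hat\phi-\phi\|_n\le C\{\mathrm{rad}(\mathcal N)+\Xi'\}$, which proves the empirical bound. The $L_2(P)$ bound follows from (12), applied to the bracket containing $\hat\phi$. ∎

### Proof of Theorem 2

Direct calculation gives

$$
\hat Y_{w^*}-\bar Y=P_nS+R_0+\Delta_{w^*}(\mu),\qquad R_0=P_nZ(w^*-\alpha)(Y-\mu). \tag{13}
$$

We apply Theorem 1 conditionally on the covariates.

*The pilot.* Lemma 2, with $U=Z$ and $\mathcal G=\{1/m:m\in\mathcal M\}$, gives $E\|p-\alpha\|_n\le Cn^{-k_1/(2k_1+1)}$. Both $p$ and $\alpha$ lie in $\mathcal M$, so (5) also bounds $\|p-\alpha\|_-$. Using the better of the two bounds,

$$
E\varepsilon\le C(\log n)^{5/2}n^{-\beta}. \tag{14}
$$

Since $\beta>0$, it follows that $E\|Z(w^*-\alpha)\|_n\to0$.

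*The term $R_0$.* Given all $(X_i,Z_i)$, the summands of $R_0$ are independent and centered. For any $M>0$,

$$nE(R_0^2)\le2AM\,E\|Z(w^*-\alpha)\|_n+4A^2E[\sigma^2(X)1\{\sigma^2(X)>M\}].$$

Letting $n\to\infty$ and then $M\to\infty$ shows that $nE(R_0^2)\to0$. The convergence is uniform if $\sigma^2\le C_0$.

*The imbalance under the first two alternatives.* Take $l=0$ in (4), and use (5) and (14). This gives

$$
E|\Delta_{w^*}(\mu)|\le C(\log n)^5n^{-\beta-\min(r_y,1/2)}. \tag{15}
$$

Under either alternative $\beta+\min(r_y,1/2)>1/2$, so the bound is $o(n^{-1/2})$.

*The imbalance when $k_2>1/2$.* Take $l=J$ in (4), with $\|\mu-h\|_n\le1/n$. Then

$$E|\Delta_{w^*}(\mu)|\le E\omega(\mathcal H)\log n+C/n.$$

Put $\epsilon=n^{-\min(r_y,1/4)}$, and let $\mathcal H_\epsilon$ contain one member of $\mathcal H$ from each $\epsilon$-bracket. Define

$$\mathcal D=\{h-h':h,h'\in\mathcal H,\ \|h-h'\|_{L_2(P)}\le\epsilon\}.$$

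Then $\omega(\mathcal H)\le\omega(\mathcal H_\epsilon)+\omega(\mathcal D)$. The variable $\Gamma^\top h/n$ has variance $\|h\|_-^2/n$. The bound for a maximum of Gaussian variables, together with (5), gives

$$\omega(\mathcal H_\epsilon)\le Cn^{-1/2}\epsilon^{-1/(2k_2)}\sup_{h\in\mathcal H}\|h\|_-=\tilde O\{n^{-1/2}\epsilon^{1-1/(2k_2)}\}.$$

Since $(I+\Omega)^{-1}\preceq I$, replacing $\Gamma$ by a standard normal vector $G$ can only increase $\omega(\mathcal D)$. Write $G_i=s_i|G_i|$ with independent random signs $s_i$. By the contraction principle,

$$\omega(\mathcal D)\le E\max_i|G_i|\;E_s\sup_{h\in\mathcal D}|P_n(sh)|.$$

Apply (11) to the functions $(s,x)\mapsto sh(x)$, and use $n^{-1/2}\le\epsilon^2$. This gives $E\omega(\mathcal D)=\tilde O\{n^{-1/2}\epsilon^{1-1/(2k_2)}\}$. Therefore $E|\Delta_{w^*}(\mu)|=o(n^{-1/2})$.

All the bounds on the imbalance depend only on the constants in Assumption 1. Together with (13), they prove (6) and its uniformity.

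*The variance estimator.* The hat matrix among the respondents is an orthogonal projection of rank at most $K$, and its diagonal entries are at most one. Hence, for any $M>0$,

$$E\|Z(\tilde\mu-\mu)\|_n^2\le C_0^2K^{-2r_y}+MK/n+E[\sigma^2(X)1\{\sigma^2(X)>M\}],$$

so the left side tends to zero.

The weights are bounded, so replacing $(\tilde\mu,\hat Y_{w^*})$ by $(\mu,\bar Y)$ changes $\hat V$ by $o_p(1)$. Replacing $w^*$ by $\alpha$ also changes it by $o_p(1)$, as one sees by truncating $(Y-\mu)^2$ and using $E\|Z(w^*-\alpha)\|_n\to0$. The law of large numbers completes the proof. ∎

### Proof of Theorem 3, part 2

Here $\beta,r_y,k_2<1/2$. The first two terms in (13) have mean absolute value $O(n^{-1/2})$, and (15) bounds the third by $C(\log n)^5n^{-\beta-r_y}$.

For a second bound, link each element of $\mathcal F_j$ to its nearest element of $\mathcal F_{j-1}$. There are at most $|\mathcal F_j|$ such links, each of length at most $2^{1-j}$ in $\|\cdot\|_n$. Summing the Gaussian maxima along these links gives

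$$\omega(\mathcal F_l)\le Cn^{-1/2}\sum_{j\le l}2^{-j}2^{j/(2k_2)}\le Cl\,n^{-1/2}2^{l\{1/(2k_2)-1\}}.$$

Take $l=\lceil(1-2\beta)k_2\log_2n\rceil\le J$, and choose $h\in\mathcal F_l$ with $\|\mu-h\|_n\le2^{-l}$. Then (4) and (14) give

$$E|\Delta_{w^*}(\mu)|\le C(\log n)^{5/2}n^{-\beta-(1-2\beta)k_2}.$$

The better of the two bounds proves the claim. ∎

### Proof of Corollary 1

In case 1, $\varepsilon=\|\alpha\|_-$ is bounded by (5). So (14) and (15) hold with $\min(r_\pi,1/2)$ in place of $\beta$, and the exponent in (15) exceeds $1/2$ in absolute value.

In case 2, $\Delta_{w^*}$ is linear. Apply (15), with $r$ in place of $r_y$, to $\mu_1$, and apply the argument for $k_2>1/2$ to $\mu_2$.

The rest of the proof of Theorem 2 is unchanged in both cases. ∎

## C Proofs of the lower bounds

Both proofs use the sign perturbations of Robins et al. (2009). We thin these perturbations to a random code to meet the entropy conditions, following the soft-covering idea of Wyner (1975).

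*The classes.* Let $u,v,\tau>0$ satisfy

$$
u\ge\max(r_\pi,k_1\tau),\qquad v\ge\max(r_y,k_2\tau). \tag{16}
$$

For $N=2,4,8,\dots$, put $a=N^{-u}/2$, $b=N^{-v}/2$ and $s=N^\tau$. Divide $[0,1)$ into $N$ equal cells. Let $\psi$ equal $1$ on the left half and $-1$ on the right half of each cell. For $t\in\{\pm1\}^N$, let $g_t=t_k\psi$ on cell $k$, so that $\int g_t=0$.

Let $\mathcal T_N$ be a list of $\lceil e^s\rceil$ sign vectors, to be chosen below. As $N$ and $t\in\mathcal T_N$ vary, let $\mathcal M$ consist of the functions $2/(1+ag_t)$ and $2+ag_t$. Let $\mathcal H$ consist of the functions $\pm bg_t$ and the constant $1$. We may take $A=4$.

Let $B^K$ span the dyadic step functions with $2^{\lfloor\log_2K\rfloor}$ steps. A function of level $N$ is reproduced exactly if $K\ge2N$. Otherwise it is within $4a$, or $b$, of a constant. So Assumption 1.3 follows from (16).

Only levels $N\le C\epsilon^{-1/u}$ contain members of $\mathcal M$ farther than $\epsilon$ from the constant $2$. The sup-norm entropy of $\mathcal M$ is therefore at most $C\epsilon^{-\tau/u}\le C\epsilon^{-1/k_1}$. The same argument applies to $\mathcal H$.

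*The code.* Let $\ell_t$ be likelihood ratios of the data $O$ with respect to a law $P_0$, and suppose $E_0\ell_t^2\le e^{s/4}$. Let $|\varphi(t,O)|\le2$. Draw the entries of $\mathcal T_N$ independently and uniformly, and write $E_t$ for the average over the whole cube. Computing the variance given $O$ and applying the Cauchy–Schwarz inequality gives

$$
E_{\mathcal T_N}E_0\Big|\frac1{|\mathcal T_N|}\sum_{t\in\mathcal T_N}\ell_t\varphi(t,O)-E_t\{\ell_t\varphi(t,O)\}\Big|\le2e^{-3s/8}. \tag{17}
$$

In both proofs, $k(i)$ denotes the cell of $X_i$, and $n_k$ the number of units in cell $k$.

### Proof of Theorem 3, part 1

Take $(u,v,\tau)=(\beta,\gamma-\beta,1-2\beta)$, which satisfies (16), and let $n\le N$. Let $X$ be uniform, $\pi=(1+ag_t)/2$ and $O=(X_i,Z_i)_{i\le n}$. Relative to $\pi=1/2$,

$$\ell_t=\prod_i\{1+a\zeta_it_{k(i)}\},\qquad \zeta_i=(2Z_i-1)\psi(X_i).$$

Thus $E_0\ell_t^2=(1+a^2)^n\le e^{s/4}$.

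Let $Q$ be the law of $O$ when $t$ is uniform on $\mathcal T_N$, and let $\hat t$ be the posterior mean of $t$. Under the uniform prior on the whole cube, the posterior mean is instead

$$t_k^\dagger=\tanh\Big(\operatorname{artanh}(a)\sum_{i:k(i)=k}\zeta_i\Big),\qquad |t_k^\dagger|\le an_k .$$

With $\varphi=t_k-t_k^\dagger$, the inner expectation in (17) equals $E_Q|\hat t_k-t_k^\dagger|$. Sum over $k\le N$ and $n\le N$. It follows that $\mathcal T_N$ can be fixed so that, for every $n\le N$,

$$
E_Q\max_k|\hat t_k-t_k^\dagger|\le2N^2e^{-3s/8}. \tag{18}
$$

Let $W_i=Z_iw_i/n$ and $R=R_n(w)$. Given $O$, the estimator is normal with variance $|W|^2$. Taking $\mu=1$ gives

$$
E_Q\Big|\sum_iW_i-1\Big|\le R,\qquad E_Q|W|\le2R. \tag{19}
$$

Taking $\mu=bg_t$, for which $\bar Y=0$, and applying Jensen's inequality given $O$ yields

$$
bE_Q\Big|\sum_iW_i\psi(X_i)\hat t_{k(i)}\Big|\le R. \tag{20}
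$$

Let $U=\sum_i(n_{k(i)}+1)^21\{n_{k(i)}\ge2\}$. If $F$ is binomial with parameters $n-1$ and $1/N$, then

$$
E_QU\le9nE(F^2)\le18n^2/N. \tag{21}
$$

By Markov's inequality, there is a value of $O$ at which each of the five variables in (18)–(21) is at most six times its bound. For large $N$, at this value, $\max_k|\hat t_k-t_k^\dagger|\le N^{-2}$ and $U^{1/2}\le11nN^{-1/2}$.

A respondent who is alone in a cell has $\psi(X_i)t^\dagger_{k(i)}=a$. For every other respondent, this quantity is within $a(n_{k(i)}+1)$ of $a$. The Cauchy–Schwarz inequality therefore gives

$$\frac{6R}b\ge a(1-6R)-11a|W|nN^{-1/2}-|W|n^{1/2}N^{-2}.$$

Since $a\ge N^{-1/2}/2$ and $ab\le1$, this implies

$$12R/(ab)\ge1-12|W|nN^{-1/2}.$$

Hence either $R\ge ab/24=N^{-\gamma}/96$, or $|W|\ge N^{1/2}/(24n)$.

In the second case $R\ge N^{1/2}/(288n)$, because $|W|\le12R$. Choose $N\asymp n^{2/(2\gamma+1)}$, which exceeds $n$ for large $n$. This proves the first bound.

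If $n^{-1}\sum_iZ_iw_i^2\le W_0^2$, then $|W|\le W_0n^{-1/2}$. The second case is then impossible once $N>(24W_0)^2n$. Choosing such an $N\ge n$ of order $n$ proves the second bound. ∎

### Proof of Theorem 4, part 2

The reversed inequalities say that $r_\pi+r_y$, $k_1$, $k_2$, $r_y(1+2k_1)$ and $r_\pi(1+2k_2)$ are all less than $1/2$. If $r_y\ge r_\pi$, take

$$v=\max(r_y,1/4),\qquad u=1/2-v-\epsilon,\qquad \tau=1-2u.$$

For small $\epsilon>0$, these satisfy (16). If $r_y<r_\pi$, exchange the roles of the two classes. In either case $u+v<1/2$ and $\tau=1-2\min(u,v)$.

Under $P_{t,\pm}$, let $X$ have density $1+ag_t/2$, let $\alpha=2+ag_t$, and let $Y\in\{-1,1\}$ have conditional mean $\pm bg_t$. Then $\bar Y=\pm ab/2$. Let $P_0$ be the law with $a=b=0$. The likelihood ratio of the observed data is

$$\prod_i\{1+t_{k(i)}\chi_i^\pm\},\qquad \chi_i^\pm=\psi(X_i)\{(1-Z_i)a\pm Z_iY_ib\}.$$

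Its second moment under $P_0$ is $\{1+(a^2+b^2)/2\}^n$, which is at most $e^{s/4}$ for $n\le N$.

Apply (17) with $\varphi=1$, and sum over both signs and all $n\le N$. We can then fix $\mathcal T_N$ so that each of the two mixtures over $\mathcal T_N$ is within $4Ne^{-3s/8}$, in total variation, of the corresponding mixture over the whole cube.

It remains to compare the two mixtures over the cube. The cell labels have the same law under both mixtures and under $P_0$. Given the labels, the cells are independent, with likelihood ratios

$$\ell_k^\pm=\frac12\Big\{\prod_{i:k(i)=k}(1+\chi_i^\pm)+\prod_{i:k(i)=k}(1-\chi_i^\pm)\Big\}\ge2^{-n_k}.$$

Expanding the products leaves only monomials of even degree. Those that differ between the two signs contain an odd number of respondents, and hence also an odd number of nonrespondents. Therefore

$$|\ell_k^+-\ell_k^-|\le2^{n_k+1}ab\,1\{n_k\ge2\}.$$

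Squared Hellinger distance is subadditive over independent cells. The squared distance between the mixtures is thus at most

$$a^2b^2\sum_kE\big[8^{n_k}1\{n_k\ge2\}\big]\le a^2b^2N\sum_{j\ge2}\frac{(8n/N)^j}{j!}\le e^8a^2b^2n^2/N .$$

Choose $N$ of order $n^{2/(1+2u+2v)}$, large enough that this bound is at most $1/16$. For large $n$ we have $N\ge n$, and the two mixtures over $\mathcal T_N$ are within $1/2$ in total variation.

By Le Cam's two-point bound, every estimator has an error of at least $ab/2$, with probability at least $1/4$, under some $P_{t,\pm}$. Finally, $ab\asymp n^{-2(u+v)/(1+2u+2v)}$, and this exponent is less than $1/2$ in absolute value. ∎

## D Estimators that use the outcomes

### Proof of Theorem 4, part 1

Split the sample into three nearly equal folds. On the first fold, Lemma 2 gives $\hat\alpha\in\mathcal M$ and $\hat\mu\in\mathcal H$ with $L_2(P)$ errors $O_p\{n^{-k_1/(2k_1+1)}\}$ and $O_p\{n^{-k_2/(2k_2+1)}\}$. For $\hat\mu$ we apply the lemma to the respondents, whose covariate law has a density between $1/A$ and $A$ with respect to $P$.

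Let $P_n$, $\|\cdot\|_n$ and $\Delta_w$ refer to the second fold, and $P_n'$ to the third. For any vectors $w$ and $g$,

$$
P_n\{g+Zw(Y-g)\}=\bar Y+P_nS+P_nZ(w-\alpha)(Y-\mu)+\Delta_w(\mu-g). \tag{22}
$$

It suffices to make the last two terms $o_p(n^{-1/2})$, since averaging over the three cyclic rotations of the folds then proves the result. For both choices of $w$ below, the first of these terms is handled as $R_0$ was in Appendix B.

*The case $r_\pi+k_2/(2k_2+1)>1/2$.* Take $g=\hat\mu$, and let $w=w^*$ be computed on the second fold. Apply (4) with $l=0$, conditionally on the first fold and the covariates. With (14), this gives

$$\Delta_w(\mu-g)=O_p\{(\log n)^{5/2}n^{-\beta-k_2/(2k_2+1)}\}=o_p(n^{-1/2}).$$

*The case $k_1>1/2$.* We adapt a device of Wang and Shah (2024). Here $\|\hat\alpha-\alpha\|_n=o_p(n^{-1/4})$. Let $\hat{\mathcal M}=\{m\in\mathcal M:\|m-\hat\alpha\|_n\le n^{-1/5}\}$, which contains $\alpha$ with probability tending to one. Let $\hat d$ minimize

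$$\Theta(d)=\sup_{m\in\hat{\mathcal M}}\big|P_n\{(\hat\alpha-m)d/\hat\alpha\}-P_n'\{(\hat\alpha-m)Z(Y-\hat\mu)\}\big|$$

over vectors $d$ with $\|d\|_\infty\le2AC_0$ and $\|d\|_n\le1/\log n$.

The vector $d^\circ=\hat\alpha\pi(\mu-\hat\mu)$ satisfies these constraints with probability tending to one. At $d=d^\circ$, for each fixed $m$, the two averages in $\Theta$ have the same mean given the first fold.

By (11), $\sup_{m\in\mathcal M}|(P_n-P)(m-\hat\alpha)^2|=O_p(n^{-1/2})$. So, with probability tending to one, $\hat{\mathcal M}$ lies in the $L_2(P)$ ball of radius $2n^{-1/5}$ around $\hat\alpha$. Applying (11) on this ball to each of the two averages gives $\Theta(d^\circ)=o_p(n^{-1/2})$. Hence $\Theta(\hat d)=o_p(n^{-1/2})$ as well.

Take $w=\hat\alpha$ and $g=\hat\mu+\hat d$. Neither depends on the response indicators or outcomes in the second fold. Condition on the other two folds and on all covariates. Then $\Delta_w(\mu-g)$ has variance at most $C\|\mu-g\|_n^2/n=o_p(1/n)$. Its mean is

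$$P_n\{\pi(\hat\alpha-\alpha)(\mu-\hat\mu-\hat d)\}=P_n\{(\hat\alpha-\alpha)(d^\circ-\hat d)/\hat\alpha\}-P_n\{(\hat\alpha-\alpha)(\pi-1/\hat\alpha)\hat d\}.$$

When $\alpha\in\hat{\mathcal M}$, the absolute value of this mean is at most $\Theta(d^\circ)+\Theta(\hat d)+C\|\hat\alpha-\alpha\|_n^2=o_p(n^{-1/2})$. Substituting into (22) completes the proof. ∎
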